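\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bpara}[1]{\medskip\noindent{\bf #1}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Lat}{\mathbb L}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\risk}{\mathcal E}
\newcommand{\capa}{\mathsf C}
\newcommand{\rate}{\mathsf I}
\newcommand{\ts}{T_{\mathsf S}}
\newcommand{\oc}{\Omega_{\mathsf C}}
\newcommand{\ch}{\mathsf e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{Unlimited Sampling Below Capacity:\\ Bounded Error for Unbounded Gaussian Envelopes at Almost Every Carrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo converter never clips. With noisy samples, however, the usual recovery guarantees weaken as the amplitude grows or require correctly unfolded past samples. We show that the carrier of a bandpass signal can remove both restrictions. We consider a known carrier and a circular Gaussian envelope whose increments are stationary with a known, bounded spectral density, so the amplitude may grow without bound. The noise is i.i.d.\ with a known, nonuniform folded density of bounded variation. This includes Gaussian noise of any variance and dithered one-bit quantization. For almost every ratio of carrier to sampling frequency, we prove that the envelope can be estimated causally whenever its information rate is below the capacity of the noisy folding channel. After a polylogarithmic start-up time, the mean squared error is bounded independently of time and dynamic range. The condition holds for all sufficiently slow envelopes, however high the carrier, and it is necessary for random-walk envelopes. For slow random walks and smooth positive noise densities, we find the exact leading term of the optimal error. In contrast, suppose that sampling aliases the carrier to $0$, $\frac16$, $\frac14$, $\frac13$ or $\frac12$ of the sampling frequency. For diffusive envelopes and noise densities bounded below, the error of every estimator then grows linearly with time. The results are information-theoretic: the decoder uses exhaustive search.
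\end{abstract}

\begin{IEEEkeywords}
Analog-to-digital conversion (ADC), bandpass sampling, cycle slips, Diophantine approximation, modulo, nonlinear filtering.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}{very} analog-to-digital converter (ADC) has a finite input range. The Unlimited Sensing Framework \cite{BKR} avoids saturation by folding the input modulo $2\lambda$ and undoing the folds in software. Without noise, the sampling rate needed for this does not depend on the amplitude.

Noise creates two difficulties. The filters used for unfolding amplify it by a factor that grows with the dynamic range. Also, unbounded noise eventually causes a fold to be missed, and a sequential decoder carries the mistake forward. The second effect is the cycle slip of a phase-locked loop \cite{Viterbi}.

\bpara{Related Work on Unlimited Sampling.} Recovery by finite differences tolerates bounded noise of a size that decreases with the amplitude bound \cite{BKR}. Finite-energy signals are identifiable at every rate above Nyquist \cite{RO,AME}, but Romero and Shafkulovska proved that the inverse map is nowhere continuous, and that an energy bound restores stability \cite{RS}.

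The closest statistical work is that of Ordentlich \emph{et al.} \cite{OTHSW}, who unfold Gaussian processes by linear prediction and approach the rate-distortion limit. Their decoder needs an unfolded past, and one overload can propagate. Weiss \emph{et al.} detect overloads and respond by reopening the modulo range \cite{Weiss}. In two dimensions, Garban and Sep\'ulveda showed that the Gaussian free field, whose variance is unbounded, can be recovered with bounded error from its folded values at low temperature \cite{GS}. For a random walk in time this fails, because slips accumulate.

\bpara{Motivation from Bandpass Sampling.} Shtendel, Florescu and Bhandari \cite{SFB} observed that folding is compatible with undersampling. They choose the sampling rate so that a bandpass signal aliases to low frequencies, where lowpass unfolding applies. For amplitude-modulated (AM) signals they alias the carrier exactly to zero. Filters adapted to other carrier positions appear in \cite{SB}. Undersampling thus makes the aliased carrier a design parameter, which raises three questions.
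\begin{itemize}
\item[$\mathrm Q_1$)] Can one noisy converter, at one sampling rate, follow a signal of unbounded amplitude forever with bounded error?
\item[$\mathrm Q_2$)] How much accuracy is lost relative to a linear ADC of infinite range?
\item[$\mathrm Q_3$)] Does the answer depend on where the carrier is aliased?
\end{itemize}

\bpara{Contributions.} We work in the Gaussian model of Section~\ref{sec:model}, whose parameters are known to the decoder.
\begin{enumerate}
\item For almost every aliased carrier, the answer to $\mathrm Q_1$ is yes whenever the samples carry information about the envelope at a rate below the capacity of the converter (Theorem~\ref{thm:main}). No unfolded sample is needed. For random-walk envelopes the condition is also necessary. At every noise level, it holds once the envelope is slow enough (Corollary~\ref{cor:explicit}).
\item At the same carriers, consider a random-walk envelope with step variance $\varepsilon^2$ and a smooth positive noise density with Fisher information $J$. The optimal mean squared error (MSE) is $(2+o(1))\varepsilon/\sqrt J$ as $\varepsilon\to0$, uniformly in the dynamic range (Theorem~\ref{thm:kalman}).
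\item At five aliased carriers, the MSE of every estimator grows linearly with time if the envelope is diffusive and the noise density is bounded below (Theorem~\ref{thm:slip}). These carriers include the AM choice of \cite{SFB} and the common choice of one quarter of the sampling frequency.
\end{enumerate}
The decoder never counts folds. Below capacity, a block of folded samples is far from uniformly distributed. A generic carrier turns this redundancy into a test for the absolute value of the complex envelope, and such a test exists at every amplitude scale. The envelope is then located from coarse scales to fine ones.

\section{Signal Model and Folding Architectures}\label{sec:model}

We normalize $2\lambda=1$, so that folded values lie in $\T=\mathbb R/\Z$. Notation is collected in the Appendix.

\subsection{Bandpass Signals with Unbounded Envelopes}

The input $g(t)=\re(z(t)e^{\jmath\oc t})$ is sampled with period $\ts$. Put $\omega=\oc\ts$ and $\zeta=e^{\jmath\omega}$. Then
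\[
g_k=\re(z_k\zeta^k),\qquad z_k=z_0+\Delta_1+\dots+\Delta_k .
\]
The initial value $z_0$ is unknown and deterministic, with $|z_0|\le\rho$. The increments form a centered, stationary, circular complex Gaussian sequence with spectral density $S\le S_{\max}<\infty$. We write
\[
\varepsilon^2=\E|\Delta_k|^2=\frac1{2\pi}\int_{-\pi}^{\pi}S(\nu)\,d\nu .
\]
The envelope is a \emph{random walk} if $S\equiv\varepsilon^2>0$. It is \emph{diffusive} if $S$ is bounded below by a positive constant near $0$, in which case its variance grows linearly. The model includes bandlimited envelopes, for which $g$ is exactly bandpass.

\subsection{Noisy Modulo Folding}

\bpara{Acquisition.} The converter reports
\begin{equation}\label{eq:model}
y_k=g_k+v_k \pmod 1 .
\end{equation}
The $v_k$ are i.i.d.\ and independent of the envelope. Throughout, their density $f$ on $\T$ is nonuniform and has total variation $V<\infty$. In particular, $f\le K:=1+V$.

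This covers Gaussian noise of any variance. It also covers a $b$-bit uniform quantizer with subtractive dither, $b\ge1$, whose error is uniform on an arc of length $2^{-b}$. The hysteresis architecture without transients, treated in \cite{SFB}, gives \eqref{eq:model} after its output is reduced modulo the size of one fold. Our achievability results therefore apply to it as well.

\bpara{Reconstruction Criterion.} We study the causal minimax risk
\[
\risk(n,\rho)=\inf_{\hat z}\ \sup_{|z_0|\le\rho}\E\,|\hat z(y_0,\dots,y_n)-z_n|^2 .
\]
An estimate of $z_n$ gives an estimate of $g_n$ with no larger error.

\bpara{Blocks and Capacity.} For a block length $\ell$ and $h\in\mathbb C$, let $u(h)=(\re(h\zeta^j))_{0\le j<\ell}\in\T^\ell$. The block $y^k=(y_{k+j})_{0\le j<\ell}$ decomposes as
\begin{equation}\label{eq:block}
y^k=u(z_k\zeta^k)+x^k,\qquad x^k_j=\re\big((z_{k+j}-z_k)\zeta^{k+j}\big)+v_{k+j}.
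\end{equation}
By stationarity and circularity, every $x^k$ has the same density $p_\ell\le K^\ell$ on $\T^\ell$. We write $x=x^0$. Suppose that $r$ is a random vector and $(r,\Delta)$ is independent of $v$. Conditioning on $(r,\Delta)$ gives
\begin{equation}\label{eq:shift}
\TV(x^k+r,x^k)\le V\sum_{j<\ell}\E\|r_j\|_\T .
\end{equation}

The capacity of the channel \eqref{eq:model} and the redundancy of a block are
\[
\capa=\int_\T f\log f>0,\qquad D_\ell=\int_{\T^\ell}p_\ell\log p_\ell .
\]
The sequence $D_\ell$ is nonnegative and nondecreasing. The mutual information between the envelope and the first $\ell$ samples is $\ell\capa-D_\ell$. We define the \emph{information rate} $\rate$ and the \emph{margin} $F$ by
\[
F=\capa-\rate=\lim_{\ell\to\infty}D_\ell/\ell\ge0 .
\]
The limit exists by Lemma~\ref{lem:margin} below, and it does not depend on $z_0$.

\section{Towards Unlimited Dynamic Range via Modulo Undersampling}

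\subsection{The Capacity Margin}

\begin{lemma}\label{lem:margin}
There is $C_1$, depending only on $V$ and an upper bound for $\varepsilon$, such that
\begin{equation}\label{eq:super}
D_N\ge\lfloor N/\ell\rfloor\,(D_\ell-C_1\log\ell),\qquad N\ge\ell\ge2 .
\end{equation}
Hence $F$ exists and $D_\ell\le F\ell+C_1\log\ell$ for $\ell\ge2$. Moreover, there are $\varepsilon_0>0$ and $\ell_1$, depending only on $f$, such that $D_N\ge\capa N/4$ whenever $\varepsilon\le\varepsilon_0$ and $N\ge\ell_1$.
\end{lemma}

\begin{proof}
We may take $z_0=0$ and $N=M\ell$. For $0\le b<M$, let $w_b$ be the point of $\ell^{-2}\Lat$ nearest to $z_{b\ell}$. The lattice variable $\ell^2(w_b-w_{b-1})$ has second moment at most $\ell^4(\varepsilon\ell+2)^2$. So $w=(w_b)$ has entropy $H(w)\le CM\log\ell$. Let $\pi$ be its law and put $\tilde p=(1+p_\ell)/2$.

Gibbs' inequality gives $D_N\ge\E\log r(y)$ for every probability density $r$ on $\T^N$. Choose
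\[
r(y)=\sum_w\pi(w)\prod_{b<M}\tilde p\big(y^{b\ell}-u(w_b\zeta^{b\ell})\big).
\]
Keeping only the term with the true $w$, we get
\[
D_N\ge-H(w)+\sum_{b<M}\E\log\tilde p\big(x^{b\ell}+u((z_{b\ell}-w_b)\zeta^{b\ell})\big).
\]
By \eqref{eq:shift}, each argument is within $V/\ell$ of $x$ in total variation. Since $-\log2\le\log\tilde p\le\ell\log K$, each summand is at least $D_\ell-C$. This proves \eqref{eq:super}, and letting $N\to\infty$ gives the two consequences.

Finally, let $\varepsilon\le1$. By \eqref{eq:shift}, $x$ is within $V\varepsilon\ell^2$ of $(v_0,\dots,v_{\ell-1})$ in total variation. Gibbs' inequality with $r=(1+f^{\otimes\ell})/2$ gives $D_\ell\ge\ell\capa-\log2-C\varepsilon\ell^3$. Fix $\ell_1\ge2$ with $\ell_1\capa/2\ge C_1\log\ell_1+2$. For small $\varepsilon$, \eqref{eq:super} with $\ell=\ell_1$ gives the last claim.
\end{proof}

\subsection{Generic Carriers}

\begin{definition}[Generic Carrier]
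The carrier $\omega$ is \emph{generic} if there is $\kappa\ge1$ such that, for every integer $d\ge2$,
\begin{itemize}
\item[(G1)] $|\zeta^d-1|\ge d^{-\kappa}$, and
\item[(G2)] $|P(\zeta)|\ge\exp(-d^\kappa)$ for every nonzero integer polynomial $P$ whose degree and coefficient moduli are at most $d$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ae}
Almost every $\omega$ is generic.
\end{lemma}

\begin{proof}
The set of $\omega\in[0,2\pi)$ with $|\zeta^d-1|<d^{-2}$ has measure $O(d^{-2})$. If $|P(\zeta)|<\exp(-d^4)$, then $\zeta$ is within $\exp(-d^3)$ of a root of $P$. The polynomials in (G2) have at most $d(2d+1)^{d+1}$ roots in total. By the Borel--Cantelli lemma, almost every $\omega$ satisfies both conditions with $\kappa=4$ for all large $d$. Almost every $\zeta$ is transcendental, so increasing $\kappa$ covers the remaining $d$.
\end{proof}

We will use the following pigeonhole fact. If $|\alpha|=1$, $B\ge3$ and $d=\lceil20\log B\rceil$, there is a polynomial $P$ with
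\begin{equation}\label{eq:pigeon}
P\ne0,\qquad \deg P<d,\qquad P_j\in\{0,\pm1\},\qquad |P(\alpha)|\le\frac1{4B}.
\end{equation}
Indeed, the $2^d$ subset sums of $1,\alpha,\dots,\alpha^{d-1}$ lie in at most $(16dB+1)^2<2^d$ squares of side $1/(8B)$.

The next lemma says that a tone cannot hide near the integers for long. Deriving an integer recurrence from \eqref{eq:pigeon} is the classical method of Thue and Pisot; see \cite{Salem}. Konyagin combined it with lower bounds for the Mahler measure in a related problem \cite{Konyagin}. We use the theorem of Blanksby and Montgomery \cite{BM}: \emph{a nonzero algebraic integer of degree $s$, with conjugates $\alpha_1,\dots,\alpha_s$, is a root of unity if $\prod_i\max(1,|\alpha_i|)\le1+(52s\log6s)^{-1}$.}

\begin{lemma}\label{lem:tone}
Assume (G1). There is $C_2=C_2(\kappa)$ such that, for $B\ge3$ and $|h|\le B$,
\[
\max_{0\le k\le(\log B)^{C_2}}\|\re(h\zeta^k)\|_\T\ \ge\ \frac{\min(|h|,1)}{(\log B)^{C_2}} .
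\]
\end{lemma}

\begin{proof}
Take $d$ as in \eqref{eq:pigeon} and set
\[
m=\lceil52d^2\log6d\rceil,\quad \eta=(4d^2)^{-\kappa-1},\quad r=\lceil4d/\eta\rceil,\quad T=dr+2md .
\]
Let $n_k$ be an integer nearest to $\re(h\zeta^k)$, and let $\theta=\max_{0\le k\le T}|\re(h\zeta^k)-n_k|$. It suffices to show that $\theta\le1/(4d)$ implies $|h|\le6\theta$. Polynomials act on sequences by $(Qn)_k=\sum_jQ_jn_{k+j}$.

Apply \eqref{eq:pigeon} to $\zeta$ and to $\zeta^m$, obtaining $P$ and $\tilde P$. After dividing by a power of $X$, assume $P(0)\ne0$. Applied to $n$ within $[0,T]$, both $P(X)$ and $\tilde P(X^m)$ give integers of modulus at most $\frac14+d\theta\le\frac12$. These integers vanish. Let $Q$ be the greatest common divisor of the two polynomials over $\mathbb Q$. By B\'ezout's identity, $(Qn)_k=0$ for $0\le k\le T-2md=dr$.

Every root $\alpha$ of $Q$ is a root of $P$, so it is a nonzero algebraic integer of degree less than $d$. The roots of $\tilde P$ have modulus less than $2$, so all conjugates of $\alpha$ have modulus less than $2^{1/m}$. Since $2^{d/m}\le1+d/m$, the theorem of Blanksby and Montgomery shows that $\alpha$ is a root of unity. A root of unity of order $q$ has degree at least $\sqrt{q/2}$, so $q\le2d^2$. By (G1),
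\[
|\zeta-\alpha|\ge|\zeta^{2q}-1|/(2q)\ge\eta,\qquad\text{and also}\qquad|\zeta-\bar\zeta|\ge\eta .
\]

Let $U(X)=r^{-1}\sum_{j<r}(X/\zeta)^j$. Then $|U(\alpha)|\le2/(r\eta)\le1/(2d)$ at every root $\alpha$ of $(X-\bar\zeta)Q$. Take the product over these at most $d$ roots, with multiplicity:
\[
G(X)=\prod_\alpha\frac{U(X)-U(\alpha)}{1-U(\alpha)} .
\]
This polynomial is divisible by $(X-\bar\zeta)Q$, has degree at most $dr$, and satisfies $G(\zeta)=1$ and $\sum_j|G_j|\le(\frac{2d+1}{2d-1})^d\le3$. Therefore $(Gn)_0=0$, while $\sum_jG_j\re(h\zeta^j)=h/2$. Subtracting gives $|h|/2\le3\theta$.
\end{proof}

\subsection{From Redundancy to Amplitude Information}

In this subsection, $\omega$ is generic and
\begin{equation}\label{eq:F0}
D_\ell\ge F_0\ell\quad\text{for all }\ell\ge\ell_1,
\end{equation}
with some $F_0>0$. All constants, and the meaning of ``large $\ell$'', depend only on $\kappa$, $V$, $S_{\max}$, $F_0$ and $\ell_1$. Put
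\[
R_\ell=\exp(\ell^{2\kappa}),\qquad A=\exp(\sqrt\ell),\qquad \tilde x=x+u(A\xi),
\]
where $\xi$ is an independent circular Gaussian variable with $\E|\xi|^2=1$. The added tone makes the law of the block insensitive to envelope drifts much smaller than $A$. We show that the law remains sensitive to much larger offsets.

\begin{lemma}\label{lem:sep}
There is $C_3$ such that, for large $\ell$ and every $h$ with $R_\ell\le|h|\le2R_{\ell+1}$, some integer $0\le k\le\ell^{C_3}$ satisfies
\[
\TV\big(\tilde x,\ \tilde x+u(h\zeta^k)\big)\ge\ell^{-C_3}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $\tilde x$ is far from uniform.} Let $E=\{p_\ell\ge e^{F_0\ell/2}\}$, which has volume at most $e^{-F_0\ell/2}$. By \eqref{eq:F0} and $p_\ell\le K^\ell$,
\[
\Pb(x\in E)\ge\beta:=F_0/(2\log K).
\]
Let $E'$ be the union of the sets $E+u(w)$ over $w\in\ell^{-2}\Lat$ with $|w|\le A+1$. Its volume is at most $C\ell^4A^2e^{-F_0\ell/2}$, which tends to zero. On the event $|\xi|\le1$, round $A\xi$ to such a $w$ and use \eqref{eq:shift}. This gives $\Pb(\tilde x\in E')\ge(1-e^{-1})(\beta-V/\ell)$. For large $\ell$, the distance of $\tilde x$ from the uniform law is therefore at least $\beta/2$.

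\emph{Step 2: repeated offsets make it uniform.} Let $t$ be an independent vector whose coordinates are i.i.d., with the Fej\'er kernel of degree $\ell^2$ as density. Since $\E\|t_j\|_\T=O(\ell^{-2}\log\ell)$, \eqref{eq:shift} gives $\TV(\tilde x+t,\tilde x)\to0$. The Fourier coefficients of the law of $\tilde x+t$ vanish except at $P\in\Z^\ell$ with $\max_j|P_j|\le\ell^2$.

Regard such a $P\ne0$ as a polynomial. Then
\[
\langle P,u(h\zeta^k)\rangle=\re(hP(\zeta)\zeta^k)\pmod 1,\qquad 1\le|hP(\zeta)|\le2\ell^3R_{\ell+1},
\]
where the lower bound is (G2) with $d=\ell^2$. By Lemma~\ref{lem:tone}, there are $T\le\ell^C$ and $\theta\ge\ell^{-C}$, independent of $P$ and $h$, such that $\|\langle P,u(h\zeta^k)\rangle\|_\T\ge\theta$ for some $0\le k\le T$.

Let $M=\lceil\ell^2/\theta^2\rceil$. Take independent $\mathrm{Binomial}(M,\frac12)$ variables $b_0,\dots,b_T$, and put $Y=\sum_kb_ku(h\zeta^k)$. For each of these $P$,
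\[
|\E\,\ch(\langle P,Y\rangle)|\le\cos(\pi\theta)^M\le e^{-\ell^2}.
\]
Thus the density of $\tilde x+t+Y$ differs from $1$ by at most $(2\ell^2+1)^\ell e^{-\ell^2}$. The distance of $\tilde x+Y$ from the uniform law therefore tends to zero, uniformly in $h$.

\emph{Step 3: one offset must be visible.} Total variation is translation invariant and convex. Steps 1 and 2 and the triangle inequality give
\[
\beta/4\le\TV(\tilde x,\tilde x+Y)\le M\sum_{k=0}^T\TV\big(\tilde x,\tilde x+u(h\zeta^k)\big).
\]
Both $M$ and $T$ are bounded by powers of $\ell$, so the lemma follows.
\end{proof}

We now combine many blocks into a test, in the manner of minimum-distance estimation \cite{Yatracos}. Let $z^*$ be a point of $\Lat$ nearest to $z_n$.

\begin{lemma}\label{lem:level}
There are $C_4$ and $\ell_0\ge9$ with the following property. For $\ell\ge\ell_0$ and $n\ge\ell^{C_4}$, there is a rule that reads at most the last $\ell^{C_4}$ samples and accepts or rejects each $w\in\Lat$. For every $z_0$, with probability at least $1-R_{\ell+1}^{-\ell}$, it accepts $z^*$ and rejects all $w$ with $R_\ell\le|z^*-w|\le2R_{\ell+1}$.
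\end{lemma}

\begin{proof}
Let $\tau=\ell^{-C_3}$. Use a window ending at time $n$ that consists of $M$ segments of length $\lceil\ell^{C_3}\rceil+\ell$, where $M$ is chosen below. Let $\mathcal H=\{h\in\Lat:R_\ell\le|h|\le2R_{\ell+1}\}$.

Fix $h\in\mathcal H$. If segment $b$ starts at time $s$, apply Lemma~\ref{lem:sep} to $h\zeta^s$. We obtain a block inside that segment, starting at a time $k_b$, and a set $E_b\subset\T^\ell$ with
\[
\Pb(\tilde x\in E_b)-\Pb\big(\tilde x+u(h\zeta^{k_b})\in E_b\big)\ge\tau .
\]
For $a\in\T^\ell$, define $\varphi_b(a)=\Pb(a+u(A\xi)\in E_b)-\Pb(\tilde x\in E_b)$. For every complex $r$,
\begin{equation}\label{eq:lip}
|\varphi_b(a+u(r))-\varphi_b(a)|\le\TV(A\xi+r,A\xi)\le|r|/A .
\end{equation}
The rule accepts $w$ if
\begin{equation}\label{eq:accept}
\Phi_h(w):=\frac1M\sum_b\varphi_b\big(y^{k_b}-u(w\zeta^{k_b})\big)>-\frac\tau2\qquad\text{for all }h\in\mathcal H .
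\end{equation}

Consider the averages
\[
X_h=\frac1M\sum_b\varphi_b(x^{k_b}),\qquad X_h'=\frac1M\sum_b\varphi_b\big(x^{k_b}+u(h\zeta^{k_b})\big).
\]
They satisfy $\E X_h=0$ and $\E X'_h\le-\tau$. Let $\mathcal G$ be the event that all these averages are within $\tau/4$ of their means, and that $|z_k-z_n|+1\le\tau A/8$ throughout the window. On $\mathcal G$, \eqref{eq:block} and \eqref{eq:lip} give
\[
\Phi_h(z^*)\ge X_h-\tfrac\tau8\ge-\tfrac{3\tau}8,\qquad
\Phi_h(z^*-h)\le X_h'+\tfrac\tau8\le-\tfrac{5\tau}8 .
\]
These inequalities hold pathwise, so the dependence of $z^*$ on the increments does not matter. The rule succeeds on $\mathcal G$.

It remains to bound $\Pb(\mathcal G^c)$. Given $\Delta$, the terms of $X_h$ are independent and bounded, so Hoeffding's inequality applies. By \eqref{eq:shift}, the conditional mean of term $b$ is a $V\ell^{3/2}$-Lipschitz function of the increments in its block, for the Euclidean norm. The blocks are disjoint, so $\E[X_h\mid\Delta]$ is $V\ell^{3/2}M^{-1/2}$-Lipschitz. The covariance of $\Delta$ has operator norm at most $S_{\max}$. Gaussian concentration \cite{BLM} now gives
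\[
\Pb(|X_h-\E X_h|>\tau/4)\le4\exp(-cM\tau^2/\ell^3),
\]
and the same holds for $X'_h$. Since $|\mathcal H|\le25R_{\ell+1}^2$, taking $M$ to be a sufficiently large fixed power of $\ell$ makes the union of these events have probability at most $\frac12R_{\ell+1}^{-\ell}$.

The window has polynomial length. Within it, each $z_k-z_n$ is Gaussian with polynomially bounded variance, while $\tau A$ grows faster than every power of $\ell$. So the drift condition also fails with probability at most $\frac12R_{\ell+1}^{-\ell}$ for large $\ell$.
\end{proof}

\subsection{Recovery Below Capacity}

\begin{algorithm}[!t]
\caption{Coarse-to-Fine Envelope Recovery}\label{alg:main}
\textbf{Input:} $y_0,\dots,y_n$, the bound $\rho$, and a stopping level $\ell_*\ge\ell_0$.\\
\textbf{Result:} An estimate $w_{\ell_*}$ of $z_n$.\\
1) Let $L$ be the least integer with $L\ge\ell_*$ and $R_{L+1}\ge(\rho+n)^2$. Set $w_{L+1}=0$.\\
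2) For $\ell=L,L-1,\dots,\ell_*$, let $w_\ell$ be the first point of $\Lat$, in a fixed order, that lies within $R_{\ell+1}$ of $w_{\ell+1}$ and passes \eqref{eq:accept} at level $\ell$. If there is none, set $w_\ell=w_{\ell+1}$.
\end{algorithm}

\begin{theorem}[Unlimited Sampling Below Capacity]\label{thm:main}
In the model of Section~\ref{sec:model}, the following statements hold with a constant $C$ independent of $n$ and $\rho$.
\begin{itemize}
\item[(a)] If $\omega$ is generic and $\rate<\capa$, then
\[
\risk(n,\rho)\le C\qquad\text{for all }\rho\ge3\text{ and }n\ge(\log\rho)^C .
\]
The estimator reads at most the last $(\log(\rho+n))^C$ samples.
\item[(b)] For every $\omega$, $\rho>0$ and $n\ge1$,
\[
\risk(n,\rho)^{1/2}\ge\rho\,e^{-(\capa-\rate)n/2}(n+1)^{-C}-C\sqrt n .
\]
\item[(c)] For a random-walk envelope and generic $\omega$, we have $\sup_n\risk(n,0)<\infty$ if and only if $\rate<\capa$.
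\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition \eqref{eq:F0} holds with $F_0=F/2$. Run Algorithm~\ref{alg:main}, which is possible when $n\ge L^{C_4}$. Say that level $\ell$ fails if the conclusion of Lemma~\ref{lem:level} does not hold. Note that $\sum_{j\le\ell}R_{j+1}\le2R_{\ell+1}$. There are three cases.
\begin{itemize}
\item If $|z^*|\le R_{L+1}$ and no level fails, induction gives $|w_\ell-z^*|<R_\ell$ at every level. The final error is at most $2R_{\ell_*}$.
\item If $|z^*|\le R_{L+1}$ and the highest failing level is $\ell$, then $|w_{\ell+1}-z^*|\le R_{\ell+1}$. The remaining moves total at most $2R_{\ell+1}$, so the error is at most $4R_{\ell+1}$. This case has probability at most $R_{\ell+1}^{-\ell}$.
\item If $|z^*|>R_{L+1}$, the error is at most $4|z^*|$. For $p\le8$ we have $\|z^*\|_{2p+2}\le C(\rho+n)\le CR_{L+1}^{1/2}$. Hence $\E[|z^*|^p;|z^*|>R_{L+1}]\le C/R_{L+1}$.
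\end{itemize}
Since $\ell_*\ge9$, summing over the cases gives
\begin{equation}\label{eq:tail}
\E\big[|w_{\ell_*}-z_n|^p;\ |w_{\ell_*}-z_n|>2R_{\ell_*}\big]\le C/R_{\ell_*},\qquad p\in\{2,8\}.
\end{equation}
With $\ell_*=\ell_0$, the MSE is at most $4R_{\ell_0}^2+C$. Also $L\le\ell_0+2\log(\rho+n)$. This gives the bound on the window, and it shows that $n\ge L^{C_4}$ once $n\ge(\log\rho)^C$ with $C$ large.

(b) Let $z_0$ be uniform on the disc of radius $\rho$, independently of $(\Delta,v)$. Differential entropy on $\T^{n+1}$ is at most zero. By \eqref{eq:block}, the mutual information between $z_0$ and $(y_0,\dots,y_n)$ is therefore at most $D_{n+1}$. A complex variable with second moment $s$ has entropy at most $\log(\pi es)$. So every estimator satisfies
\[
\E|\hat z-z_0|^2\ge\rho^2\exp(-1-D_{n+1}).
\]
Now use Lemma~\ref{lem:margin} and $\E|z_n-z_0|^2\le S_{\max}n$.

(c) Sufficiency follows from (a) with $\rho=3$. Conversely, let $z_0=0$ and suppose that estimators $\hat z_n$ have MSE at most $R^2$ for all $n$. Since $f$ is nonuniform, $\E\,\ch(mv_0)\ne0$ for some integer $m\ge1$. By \eqref{eq:pigeon}, there is a nonzero polynomial $P$ with coefficients in $\{0,\pm m\}$, with $P(0)=0$, and with $|P(\zeta)|\le1/(4\pi R)$. For blocks of length $\ell=1+\deg P$,
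\[
\ch\big(\langle P,y^n-u(\hat z_n\zeta^n)\rangle\big)=\ch(\langle P,x^n\rangle)\cdot\ch\big(\re((z_n-\hat z_n)\zeta^nP(\zeta))\big).
\]
The two factors are independent, because the increments are independent and $P(0)=0$. The first has a nonzero mean that does not depend on $n$. The mean of the second is within $\frac12$ of $1$.

The left side is a nontrivial character of $(y_{n+1},\dots,y_{n+\ell-1})$, multiplied by a unimodular function of $(y_0,\dots,y_n)$. Hence the conditional law of these later samples, given the earlier ones, has expected total variation distance at least $c>0$ from the uniform law. Pinsker's inequality and the chain rule give $D_{n+\ell}-D_{n+1}\ge2c^2$ for every $n$. Thus $F>0$.
\end{proof}

By (b), a start-up time of order at least $\log\rho$ is unavoidable, and no polylogarithmic start-up time suffices if $\rate=\capa$. At a generic carrier, the condition $\rate<\capa$ is therefore equivalent to the conclusion of (a). The next result gives conditions that can be checked directly.

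\begin{cor}[Explicit Sampling Conditions]\label{cor:explicit}
For generic $\omega$, the conclusion of Theorem~\ref{thm:main}(a) holds in each of the following cases.
\begin{itemize}
\item[(i)] $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the noise density.
\item[(ii)] The noise is Gaussian with variance $\sigma^2$ before folding, and
\[
\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{S_g(\nu)}{\sigma^2}\Big)d\nu<\capa,\qquad
S_g(\nu)=\frac14\sum_{\pm}\frac{S(\pm\nu-\omega)}{|1-e^{\jmath(\pm\nu-\omega)}|^2}.
\]
\end{itemize}
\end{cor}

\begin{proof}
Case (i) is Lemma~\ref{lem:margin}. For (ii), folding cannot increase mutual information, so it suffices to bound the information rate of the unfolded noisy samples. Apply the causal filter $b(X)=1-2X\cos\omega+X^2$ to them, keeping the first two samples. This change of variables has determinant one. Its output is stationary and Gaussian, with spectral density $|b|^2(\sigma^2+S_g)$. The integral of $\log|b|$ over the unit circle is zero. The Kolmogorov--Szeg\H o entropy formula therefore bounds $\rate$ by the displayed integral.
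\end{proof}

\noindent Remarks on Corollary~\ref{cor:explicit}:
\begin{itemize}
\item For a diffusive envelope, $\int S_g=\infty$, but the integral in (ii) is finite. Signals of infinite power can satisfy the condition.
\item For a fixed mean-square continuous envelope, $\varepsilon\to0$ as $\ts\to0$. Hence there is a threshold $T_0$, depending only on the envelope and the noise, such that for each $\oc>0$ almost every $\ts<T_0$ works. The carrier may be undersampled by an arbitrarily large factor.
\item An AM signal has a real envelope. The decoder can make its increments circular by adding an independent quadrature copy to the folded samples. The corollary then applies to the combined envelope.
\end{itemize}

\subsection{The Optimal Error for Slow Envelopes}

The constant in Theorem~\ref{thm:main}(a) may be large. For slow envelopes we can find the optimal error. The proof adds Le Cam's one-step correction \cite{vdV} to Algorithm~\ref{alg:main} and compares the result with the Van Trees bound \cite{VT}.

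\begin{theorem}[Exact Asymptotic Error]\label{thm:kalman}
Let $\omega$ be generic and let the envelope be a random walk. Suppose that $f$ is positive and of class $C^3$, and put $J=\int_\T(f')^2/f$. There is $C$ such that, as $\varepsilon\to0$,
\[
\risk(n,\rho)=(2+o(1))\,\frac{\varepsilon}{\sqrt J},
\]
uniformly over $\rho\ge3$ and $n\ge\varepsilon^{-2}+(\log\rho)^C$.
\end{theorem}

\begin{proof}
\emph{Step 1: coarse estimate.} By Lemma~\ref{lem:margin}, the constants in Lemma~\ref{lem:level} and \eqref{eq:tail} are uniform for small $\varepsilon$. Stop Algorithm~\ref{alg:main} at the least $\ell_*$ with $R_{\ell_*}\ge\varepsilon^{-2}$. For small $\varepsilon$ we have $\ell_*\ge\ell_0$, $R_{\ell_*}\le\varepsilon^{-3}$ and $n\ge L^{C_4}$. The output $w$ satisfies
\begin{equation}\label{eq:coarse}
\E\big[|w-z_n|^8;\ |w-z_n|>2\varepsilon^{-3}\big]\le C\varepsilon^2 .
\end{equation}

\emph{Step 2: matched filter.} Fix an integer $m\ge1$ with $\mu=\E\,\ch(mv_0)\ne0$, and let $N=\lceil1/\varepsilon\rceil$. Over the disc $|w'-w|\le2\varepsilon^{-3}$, maximize
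\[
\Lambda(w')=\frac1N\re\sum_{n-N<k\le n}\mu^{-1}\ch\big(m(y_k-\re(w'\zeta^k))\big).
\]
Outside an event of probability $O(\varepsilon^{100})$, we have $|z_k-z_n|\le\varepsilon^{0.45}$ in this window, and
\[
\sup_{|\delta|\le4\varepsilon^{-3}}\Big|\frac1N\sum_k\big(\mu^{-1}\ch(mv_k)-1\big)\ch\big(m\re(\delta\zeta^k)\big)\Big|\le\varepsilon^{0.45}.
\]
The first bound follows from Gaussian tails. The second follows from Hoeffding's inequality on an $\varepsilon$-net. When both hold, we have, uniformly for $|\delta|\le4\varepsilon^{-3}$,
\[
\Lambda(z_n-\delta)=\frac1N\sum_k\cos\big(2\pi m\re(\delta\zeta^k)\big)+O(\varepsilon^{0.45}).
\]
Apply Lemma~\ref{lem:tone} on consecutive segments of the window. It shows that the average of cosines is at most $1-\min(|\delta|,1)^2(\log\frac1\varepsilon)^{-C}$. If also $|w-z_n|\le2\varepsilon^{-3}$, comparison with $\delta=0$ shows that the maximizer $w'$ is within $\varepsilon^{1/5}$ of $z_n$. The exceptional events are controlled by $|w'-w|\le2\varepsilon^{-3}$ and \eqref{eq:coarse}. Hence $\|w'-z_n\|_8=O(\varepsilon^{1/5})$.

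\emph{Step 3: linear correction.} Let $\psi=-f'/f$. Then $\E\psi(v_0)=0$ and $\E\psi(v_0)^2=\E\psi'(v_0)=J$. Put $a=\varepsilon\sqrt J/2$ and $a_j=a(1-a)^j$. All sums in this step run over $0\le j<\varepsilon^{-2}$. For any estimate $w$, define
\[
w^+=w+\frac2J\sum_ja_j\zeta^{j-n}\psi\big(y_{n-j}-\re(w\zeta^{n-j})\big).
\]
Write $\delta=z_n-w$, $W_j=z_{n-j}-z_n$ and $d_j=\re((\delta+W_j)\zeta^{n-j})$. Use the identities
\[
\psi(v+d)=\psi(v)+Jd+(\psi'(v)-J)d+O(d^2),\qquad
2d_j\zeta^{j-n}=\delta+W_j+(\bar\delta+\bar W_j)\zeta^{2(j-n)} .
\]
They give
\begin{equation}\label{eq:onestep}
w^+-z_n=\sum_ja_jW_j+\frac2J\sum_ja_j\zeta^{j-n}\psi(v_{n-j})+\mathcal R .
\end{equation}
For $p\in\{2,4\}$, the terms of the remainder $\mathcal R$ have the following $L^p$ bounds.
\begin{itemize}
\item The term $\delta(\sum_ja_j-1)$ is $O(\varepsilon\|\delta\|_p)$.
\item Since $\zeta^2\ne1$, the tail from $j=i$ of $\sum_ja_j\zeta^{2j}$ is $O(a_i)$. So the conjugate terms are $O(\varepsilon\|\delta\|_p+\varepsilon^{3/2})$.
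\item The variables $\psi'(v_k)-J$ are bounded, centered, independent, and independent of the $W_j$. Take $\delta$ and $\bar\delta$ outside the sums and apply H\"older's inequality. These terms are then $O(\sqrt\varepsilon\|\delta\|_{2p}+\varepsilon)$.
\item The quadratic terms are $O(\|\delta\|_{2p}^2+\sum_ja_j\varepsilon^2j)=O(\|\delta\|_{2p}^2+\varepsilon)$.
\end{itemize}
Thus $\|\mathcal R\|_p=O(\varepsilon+\|\delta\|_{2p}^2)$, even though $w$ depends on the data.

The two main terms of \eqref{eq:onestep} are independent and centered, with $L^4$ norms $O(\sqrt\varepsilon)$. Their second moments are asymptotic to $\varepsilon^2/(2a)$ and $2a/J$, and both of these equal $\varepsilon/\sqrt J$. One correction of $w'$ gives an $L^4$ error of $O(\varepsilon^{2/5})$. A second correction then has $\|\mathcal R\|_2=O(\varepsilon^{4/5})=o(\sqrt\varepsilon)$. This proves the upper bound.

\emph{Step 4: lower bound.} Take $z_0=0$. For $\eta\in\{1,\jmath\}$, let $c_k=\eta\,((1-a)^{n-k}-(1-a)^n)$. Differentiate the joint density of $(z_1,\dots,z_n,y_0,\dots,y_n)$ along $z_k\mapsto z_k+tc_k$. The resulting score has second moment
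\[
\mathcal I=\frac2{\varepsilon^2}\sum_{k=1}^n|c_k-c_{k-1}|^2+J\sum_{k=1}^n(\re(c_k\zeta^k))^2
=(1+o(1))\Big(\frac a{\varepsilon^2}+\frac J{4a}\Big)=(1+o(1))\frac{\sqrt J}\varepsilon .
\]
Integration by parts and the Cauchy--Schwarz inequality give $\E[(\re(\bar\eta(\hat z-z_n)))^2]\ge|c_n|^2/\mathcal I$ for every estimator. Since $|c_n|\to1$, adding the bounds for the two values of $\eta$ completes the proof.
\end{proof}

The value $2\varepsilon/\sqrt J$ is also the leading term of the Kalman filter error for unfolded samples with Gaussian noise of variance $1/J$. In this limit, folding costs only the Fisher information lost by wrapping the noise. For Gaussian noise, $J\sigma^2\to1$ as $\sigma/\lambda\to0$.

\subsection{Undersampling at Resonant Carriers}

Some restriction on the carrier is necessary. If $2\cos\omega$ is an integer, then so is $2\cos k\omega$ for every $k$, and an envelope offset of $2$ is invisible. Knowing $z_0$ does not help for long, because the offset can build up unnoticed at any time. We prove this with a finite-shift version of the Van Trees bound, in the spirit of \cite{BZ}.

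\begin{theorem}[Cycle Slips at Resonant Carriers]\label{thm:slip}
Let $\pm\omega/2\pi\in\{0,\frac16,\frac14,\frac13,\frac12\}$ modulo $1$. Suppose that the envelope is diffusive and that $f$ is bounded below by a positive constant. There is $c>0$ such that, for all large $n$, every estimator of $\re z_n$ from $y_0,\dots,y_n$ has MSE at least $cn$, even if $z_0=0$ is known.
\end{theorem}

\begin{proof}
Choose a real, rapidly decreasing sequence $\phi$ with $|\hat\phi|^2\le S$ and $\sum_j\phi_j>0$. We may write $\Delta=\phi*\xi+\Delta'$, where the $\xi_i$ are i.i.d.\ circular Gaussian variables of unit variance and $\Delta'$ is independent of them. Let $t=2/\sum_j\phi_j$.

Fix an integer $i\in[n/3,2n/3]$. Adding $t$ to $\xi_i$ adds $s_i(k)=t\sum_{j=1}^k\phi_{j-i}$ to $z_k$, and
\[
|s_i(k)-2\cdot\mathbf 1_{k\ge i}|\le C(1+|k-i|)^{-4},\qquad0\le k\le n .
\]
Since $2\cos k\omega\in\Z$, the sample $g_k$ changes modulo $1$ by a number $a_{ik}$ with $|a_{ik}|\le C(1+|k-i|)^{-4}$. If we also subtract $a_{ik}$ from $v_k$ for $0\le k\le n$, the observations do not change. The transformed variables have likelihood ratio
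\[
L_i=\exp(2t\re\xi_i-t^2)\prod_{k=0}^n\frac{f(v_k+a_{ik})}{f(v_k)} .
\]
Let $X$ be the error of an estimator with finite MSE. The transformation lowers $X$ by $s_i(n)$, so $\E[X(L_i-1)]=-s_i(n)\le-1$ for large $n$.

By independence, $\E[L_iL_j]=\exp(2t^2\mathbf 1_{i=j})\prod_k(1+\gamma_{ijk})$, where
\[
\gamma_{ijk}=\int_\T\frac{(f(v+a_{ik})-f(v))(f(v+a_{jk})-f(v))}{f(v)}\,dv .
\]
Because $f$ has bounded variation and is bounded below, $|\gamma_{ijk}|\le C\min(|a_{ik}|,|a_{jk}|)$. Summing over $k$ gives $\operatorname{Cov}(L_i,L_j)\le C(1+|i-j|)^{-3}$. Hence $\operatorname{Var}(\sum_iL_i)\le Cn$, and the Cauchy--Schwarz inequality gives
\[
(n/3-1)^2\le\Big(\E\Big[X\sum_i(L_i-1)\Big]\Big)^2\le Cn\,\E X^2 .\qedhere
\]
\end{proof}

When $12$ divides $n$, we have $g_n=\re z_n$, so the bound applies to the signal itself. The estimator that ignores the samples also has MSE $O(n)$. The proof shifts only real parts, so it applies to real AM envelopes too. For diffusive envelopes in Gaussian noise, the demodulating rates of \cite[Corollary~1]{SFB} therefore lead to unbounded error. If the envelope is slow enough, almost every nearby rate gives bounded error.

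\section{Conclusions and Future Work}

For Gaussian envelopes with stationary increments and a generic carrier, a noisy modulo converter gives bounded error at unlimited amplitude as long as it operates below capacity. For slow random walks and smooth positive noise densities, its accuracy matches that of a linear converter with the same Fisher information. The carrier is essential: aliasing it to zero makes cycle slips accumulate under the hypotheses of Theorem~\ref{thm:slip}. These are statistical guarantees, and they are consistent with the worst-case instability proved in \cite{RS}.

\medskip\noindent---\emph{Future Work:} Three questions remain open.
\begin{itemize}
\item The decoder knows the carrier and the statistical model exactly. It uses exhaustive search, and its constants are not explicit. An efficient version is needed before hardware use.
\item Our positive results omit a null set of carriers, which contains all rational multiples of the sampling frequency. Theorem~\ref{thm:slip} treats only five of them.
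\item We do not know whether $\rate=\capa$ ever occurs at a generic carrier with nonuniform noise. If it does not, then Theorem~\ref{thm:main}(a) holds for every envelope in the model, however fast.
\end{itemize}

\section*{Appendix}

\begin{center}
\begin{tabular}{l|l}
Symbol & Definition\\\hline
$\omega,\ \zeta$ & Carrier in radians per sample, and $e^{\jmath\omega}$.\\
$z_k,\ \Delta_k,\ \rho$ & Envelope, its increments, and the bound on $|z_0|$.\\
$S,\ \varepsilon^2$ & Spectral density and variance of the increments.\\
$f,\ V,\ J$ & Noise density, its total variation, and its Fisher information.\\
$u(h),\ x^k,\ y^k$ & Tone, disturbance and observation blocks in \eqref{eq:block}.\\
$\capa,\ \rate,\ F,\ D_\ell$ & Capacity, information rate, margin, and block redundancy.\\
$R_\ell$ & Resolution $\exp(\ell^{2\kappa})$ at level $\ell$.
\end{tabular}
\end{center}

\bpara{Notation.} We write $\ch(t)=e^{2\pi\jmath t}$ and $\Lat=\Z+\jmath\Z$. The distance from $t$ to the nearest integer is $\|t\|_\T$. For random variables, $\|X\|_p=(\E|X|^p)^{1/p}$, and $\TV(X,Y)=\sup_E|\Pb(X\in E)-\Pb(Y\in E)|$. The expectation of $X$ restricted to an event $\mathcal G$ is $\E[X;\mathcal G]$. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line.

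\end{document}
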